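# A short proof of the regularization property of the inexact Newton method K-REGINN-IT in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Margotti and Rieder proved that K-REGINN-IT, a Newton–Kaczmarz method with an iterated Tikhonov inner iteration, regularizes nonlinear ill-posed systems in Banach spaces. We give a short, self-contained proof in their setting. The solution space is smooth and convex of power type, the data spaces are arbitrary, and the operators are continuously differentiable with bounded derivatives and satisfy the tangential cone condition. The Tikhonov parameters lie in a compact interval whose lower end is sufficiently large, and the number of inner steps is bounded if there are several equations. The proof reduces the method to one inequality which survives the limit of vanishing noise. Testing it at a solution, at the current iterate and at a reflected iterate yields strong convergence.

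**Keywords:** Inexact Newton regularization, iterated Tikhonov method, Kaczmarz iteration, Bregman distance

**MSC 2010:** 65J20, 65J15

## 1 Introduction

This note is about the stable solution of an ill-posed system

$$F_j(x)=y_j,\qquad j=0,\dots,d-1, \tag{1.1}$$

from perturbed right-hand sides. The operators $F_j\colon D(F)\subset X\to Y_j$ act between Banach spaces.

Rieder's method REGINN [15] linearizes such a problem and treats the linear equation by an inner iteration, which is stopped early. In the variant K-REGINN-IT of Margotti and Rieder [13], the equations are visited cyclically and the inner iteration is the iterated Tikhonov method of Jin and Stals [8]. The main result [13, Theorem 5.4] is the regularization property under the tangential cone condition: as the noise tends to zero, the outputs split into subsequences that converge strongly to solutions of (1.1). For more general inexact Newton schemes see [11, 12], and for a related method under a Hölder stability assumption see [6].

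The difficulty is that the number of inner steps depends discontinuously on the data. Building on [4, 9, 14], the proof in [13] first establishes convergence for exact data. It then constructs a tree of possible limits of noisy iterates, and proves stability by weak compactness and the Kadec–Klee property. A further lemma shows that convergence is uniform over all branches of the tree. Finally, bounded and unbounded stopping indices are treated separately.

We work instead with one inequality for the Bregman distance $\Delta_p$:

$$\Delta_p(v,x_{n+1})-\Delta_p(v,x_n)\le\lambda_n\big(\|b_n-A_n(v-x_n)\|^r-\theta^r\|b_n\|^r\big)\quad\text{for all } v\in X. \tag{1.2}$$

Here $A_nh=b_n$ is the $n$-th linearized equation, $\lambda_n$ is proportional to the number of inner steps, and $\theta$ is a constant. Unlike the inner stopping rule, (1.2) is preserved under limits. For exact data it forces strong convergence, as we show by inserting three choices of $v$. The decisive one is the reflection $2x^+-x_m$ of a later iterate in a solution $x^+$.

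Several ingredients are known.

- Inequality (1.2) comes from the three-point inequality for proximal steps of Chen and Teboulle [2]. A Hilbert space version is used in [10, Lemma 2.3].
- The closest earlier work is that of Leitão, Margotti and Svaiter [10, Theorem 3.9]. For a Levenberg–Marquardt method in Hilbert spaces, they follow a single limit sequence along nested subsequences, as we do.
- Selecting iterates of minimal residual is due to Hanke, Neubauer and Scherzer [5]. Our treatment of the residuals over a cycle is close to Jin's [7, Lemma 3.5 and Theorem 3.6].
- Testing at a reflected point is the device of Bruck [1] for gradient flows of even convex functions.

The contribution of this note is the reduction to (1.2). Compared with [13], it needs no tree, no uniform convergence lemma and no case distinction on the stopping index. Compared with [10], the limit sequence need not be identified as a run of an algorithm, and stability takes a few lines with no weak limits. The telescoping of the dual iterates in the Cauchy estimates of [10, 13] is replaced by the reflection.

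Section 2 treats a single Tikhonov step. Section 3 defines the method and derives (1.2), Section 4 exploits it for exact data, and Section 5 proves the regularization property. No result of [13] is used. Appendix A shows that the parameter conditions of [13] imply ours, after one misprint is corrected: a minimum in the definition of $\alpha_{\min}$ must be a maximum. It also shows by example that the correction is necessary.

## 2 Tools from the geometry of Banach spaces

All spaces are regarded as real. We write $a\vee b:=\max\{a,b\}$ and $q^*:=q/(q-1)$. For $q>1$ the duality mapping of a Banach space is

$$J_q(x):=\{x^*:\ \langle x^*,x\rangle=\|x\|^q,\ \|x^*\|=\|x\|^{q-1}\}.$$

It is the subdifferential of $\frac1q\|\cdot\|^q$, see [3, 16]. If $J_p$ is single-valued on $X$, the Bregman distance is

$$\Delta_p(v,u):=\tfrac1p\|v\|^p-\langle J_p(u),v\rangle+\tfrac1{p^*}\|u\|^p\ \ge 0 .$$

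**Assumption 2.1.** The space $X$ is reflexive, and $1<p\le s<\infty$ are such that:

(a) $J_p\colon X\to X^*$ is single-valued and continuous.

(b) There is a $K>0$ such that, for all $u,v\in X$,
$$\|u-v\|\le K(\|u\|\vee\|v\|)^{(p-1)(p^*-s^*)}\|J_p(u)-J_p(v)\|^{s^*-1}.$$

(c) For each bounded set there is a $c>0$ such that $\Delta_p(v,u)\ge c\|v-u\|^s$ for all $u,v$ in that set.

These properties are contained in [13, Assumptions 2.1 and 2.3]. In particular, (b) is Assumption 2.1 (c) of that paper applied to $J_p(u)$ and $J_p(v)$, with $K=C_{p^*,s^*}$.

By (a), $\Delta_p$ is continuous. Its definition shows that $v\mapsto\Delta_p(v,z)-\Delta_p(v,u)$ is affine and that

$$\langle J_p(z)-J_p(u),z-v\rangle=\Delta_p(z,u)+\Delta_p(v,z)-\Delta_p(v,u). \tag{2.1}$$

If $\|u\|>2p^*\|v\|$, then $\Delta_p(v,u)\ge\|u\|^{p-1}(\|u\|/p^*-\|v\|)\ge\|u\|^p/(2p^*)$. Hence

$$\Delta_p(v,u)\le\sigma\quad\Longrightarrow\quad\|u\|\le 2p^*(\|v\|\vee\sigma^{1/p}). \tag{2.2}$$

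**Lemma 2.2.** *Let Assumption 2.1 hold, let $Y$ be a Banach space and let $r>1$. For $A\in\mathcal L(X,Y)$, $g\in Y$, $u\in X$ and $\alpha>0$, the functional*

$$T(v):=\tfrac1r\|g-Av\|^r+\alpha\Delta_p(v,u)$$

*has a unique minimizer $z$. It satisfies*

$$\alpha\|J_p(z)-J_p(u)\|\le\|A\|\,\|g-Az\|^{r-1}, \tag{2.3}$$

$$T(z)+\alpha\Delta_p(v,z)\le T(v)\quad\text{for all }v\in X, \tag{2.4}$$

*and it depends continuously on $(A,g,u,\alpha)$ in the norm topologies.*

*Proof.* Since $T$ is convex, continuous and coercive and $X$ is reflexive, a minimizer $z$ exists. The condition $0\in\partial T(z)$ provides a $w\in J_r(g-Az)$ with $\alpha(J_p(z)-J_p(u))=A^*w$. This gives (2.3). The subgradient inequality for $w$ reads

$$\tfrac1r\|g-Av\|^r\ge\tfrac1r\|g-Az\|^r+\alpha\langle J_p(z)-J_p(u),z-v\rangle,$$

which is (2.4) by (2.1). Uniqueness follows from (2.4) and Assumption 2.1 (c).

Let $(A_i,g_i,u_i,\alpha_i)\to(A,g,u,\alpha)$, with functionals $T_i$ and minimizers $z_i$. Then $T_i\to T$ uniformly on bounded sets. By (2.4), $\alpha_i\Delta_p(z,z_i)\le T_i(z)$, so $(z_i)$ is bounded by (2.2). Using (2.4) again, together with $T(z)\le T(z_i)$, we get

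$$\alpha_i\Delta_p(z,z_i)\le [T_i(z)-T(z)]+[T(z_i)-T_i(z_i)]\to0 .$$

Assumption 2.1 (c) gives $z_i\to z$. □

## 3 The K-REGINN-IT method

The conditions on the operators are those of [13].

**Assumption 3.1.** (a) System (1.1) has a solution $x^+$, and $B:=\{v\in X:\Delta_p(x^+,v)<\rho\}\subset D(F)$ for some $\rho>0$.

(b) Each $F_j$ is continuously Fréchet differentiable on $B$, with $\|F_j'\|\le M$ there for some $M>0$.

(c) There is an $\eta\in[0,1)$ such that, for all $u,v\in B$ and all $j$,
$$\|F_j(v)-F_j(u)-F_j'(u)(v-u)\|\le\eta\|F_j(v)-F_j(u)\|.$$

The set $B$ is bounded by (2.2). For $u,v\in B$ and $g\in Y_j$, part (c) and the triangle inequality give

$$\|F_j(v)-F_j(u)\|\le\tfrac{M}{1-\eta}\|v-u\|, \tag{3.1}$$

$$\|g-F_j(u)-F_j'(u)(v-u)\|\le\eta\|g-F_j(u)\|+(1+\eta)\|g-F_j(v)\|. \tag{3.2}$$

We are given data $y_j^\delta$ and noise levels $\delta_j>0$ with $\|y_j^\delta-y_j\|\le\delta_j$. Fix $r>1$, $\tau>1$, $\mu\in(0,1)$ and $k_{\max}\in\{1,2,\dots\}\cup\{\infty\}$, and write $[n]:=n\bmod d$. Given $x_n$, put

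$$A_n:=F'_{[n]}(x_n),\qquad b_n:=y^\delta_{[n]}-F_{[n]}(x_n),\qquad \ell_n(v):=\|b_n-A_n(v-x_n)\|. \tag{3.3}$$

With a parameter $\alpha_n>0$, the inner iteration is

$$z_{n,0}:=x_n,\qquad z_{n,k+1}:=\operatorname*{arg\,min}_{v\in X}\Big(\tfrac1r\ell_n(v)^r+\alpha_n\Delta_p(v,z_{n,k})\Big).$$

If $\|b_n\|\le\tau\delta_{[n]}$, set $k_n:=0$. Otherwise we call step $n$ *active*, and $k_n$ is the least $k\ge1$ such that $\ell_n(z_{n,k})<\mu\|b_n\|$ or $k=k_{\max}$. In both cases $x_{n+1}:=z_{n,k_n}$.

The output is $x_N$, where $N$ is the first index with

$$\|y_j^\delta-F_j(x_N)\|\le\tau\delta_j,\qquad j=0,\dots,d-1. \tag{3.4}$$

We let the recursion continue beyond $N$. No further step is active, so $x_n=x_N$ for $n\ge N$.

**Assumption 3.2.** We have $x_0\in B$, $r\ge s$ and $\gamma:=\eta+(1+\eta)/\tau<\mu$. The $\alpha_n$ lie in a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$, and $\alpha_{\min}$ is so large that

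$$\theta:=\frac{\mu}{1+\kappa}>\gamma .$$

Here

$$C_0:=\frac{3p^*M}{1-\gamma}\big(\|x^+\|\vee\rho^{1/p}\big),\qquad C_1:=2p^*\Big(\|x^+\|\vee\Big(\rho+\frac{(\gamma C_0)^r}{r\alpha_{\min}}\Big)^{1/p}\Big),$$

$$\kappa:=KM^{s^*}C_1^{(p-1)(p^*-s^*)}C_0^{(r-1)(s^*-1)-1}\alpha_{\min}^{1-s^*}.$$

The exponents of $C_0$ and $C_1$ in $\kappa$ are nonnegative because $p\le s\le r$, and $\kappa\to0$ as $\alpha_{\min}\to\infty$. Thus every $\eta<1$ admits a choice of parameters, whereas [13] requires $\eta<2^{1-r}$.

**Theorem 3.3.** *Under Assumptions 2.1, 3.1 and 3.2, all $k_n$ are finite, all $x_n$ lie in $B$, and $N$ is finite. Inequality (1.2) holds for all $n$ with $\lambda_n:=k_n/(r\alpha_n)$. For every solution $\hat x\in B$ of (1.1),*

$$\Delta_p(\hat x,x_{n+1})\le\Delta_p(\hat x,x_n)-(\theta^r-\gamma^r)\lambda_n\|b_n\|^r. \tag{3.5}$$

*Proof.* We use induction on $n$. Let $x_n\in B$. If step $n$ is not active, then $x_{n+1}=x_n$ and $\lambda_n=0$, so (1.2) and (3.5) are trivial. Let it be active, and drop the index $n$ from $b_n$, $\ell_n$, $\alpha_n$ and $z_{n,k}$.

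By (3.2), every solution $\hat x\in B$ satisfies

$$\ell(\hat x)\le\eta\|b\|+(1+\eta)\delta_{[n]}\le\gamma\|b\|. \tag{3.6}$$

In particular $\|b\|\le\gamma\|b\|+M\|x^+-x_n\|$, so $\|b\|\le C_0$ by (2.2). Inequality (2.4) gives

$$\Delta_p(v,z_{k+1})-\Delta_p(v,z_k)\le\frac{\ell(v)^r-\ell(z_{k+1})^r}{r\alpha}\quad\text{for all }v\in X. \tag{3.7}$$

Taking $v=z_k$ shows that $\ell(z_k)$ is nonincreasing in $k$. Hence $\ell(z_k)\le\|b\|\le C_0$.

Suppose that $k<k_n$ and $z_k\in B$. By (3.7) with $v=x^+$, (3.6) and (2.2), both $\|z_k\|$ and $\|z_{k+1}\|$ are at most $C_1$. Assumption 2.1 (b) and (2.3) therefore yield

$$M\|z_{k+1}-z_k\|\le MKC_1^{(p-1)(p^*-s^*)}\Big(\frac M\alpha\,\ell(z_{k+1})^{r-1}\Big)^{s^*-1}\le\kappa\,\ell(z_{k+1}).$$

Since $k<k_n$, we get

$$\mu\|b\|\le\ell(z_k)\le\ell(z_{k+1})+M\|z_{k+1}-z_k\|\le(1+\kappa)\ell(z_{k+1}).$$

So $\ell(z_{k+1})\ge\theta\|b\|$, and (3.7) becomes

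$$\Delta_p(v,z_{k+1})-\Delta_p(v,z_k)\le\frac{\ell(v)^r-\theta^r\|b\|^r}{r\alpha}\quad\text{for all }v\in X. \tag{3.8}$$

For $v=x^+$ the right-hand side is a negative number independent of $k$, by (3.6). Thus $z_{k+1}\in B$, and by induction (3.8) holds for all $k<k_n$. Since $\Delta_p\ge0$, it also follows that $k_n<\infty$. Hence $x_{n+1}\in B$. Summing (3.8) over $k<k_n$ gives (1.2), and then (3.6) gives (3.5).

By (3.5), each active step lowers $\Delta_p(x^+,x_n)$ by at least $(\theta^r-\gamma^r)(\tau\min_j\delta_j)^r/(r\alpha_{\max})$. So only finitely many steps are active, and (3.4) holds after the last of them. □

## 4 Convergence for exact data

In this section $A_n$, $b_n$ and $\ell_n$ are given by (3.3) with $y_j$ in place of $y_j^\delta$. The sequence $(x_n)$ need not be generated by any algorithm.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let $r\ge s$, $\theta>\eta$ and $\lambda>0$. Suppose that $x_n\in B$ and $\lambda_n\ge0$ satisfy (1.2) for all $n\ge0$, and that $\lambda_n\ge\lambda$ whenever $b_n\ne0$. If $d>1$, suppose also that $(\lambda_n)$ is bounded. Then $(x_n)$ converges strongly to a solution of (1.1) in $B$.*

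*Proof.* Put $D_n:=\Delta_p(x^+,x_n)$ and $R_n:=\max_j\|y_j-F_j(x_n)\|$. We test (1.2) three times.

(1) *At a solution.* If $\hat x\in B$ solves (1.1), then $\ell_n(\hat x)\le\eta\|b_n\|$ by (3.2). Hence

$$\Delta_p(\hat x,x_{n+1})\le\Delta_p(\hat x,x_n)-(\theta^r-\eta^r)\lambda_n\|b_n\|^r. \tag{4.1}$$

With $\hat x=x^+$ we see that $(D_n)$ is nonincreasing and that $\sum\lambda_n\|b_n\|^r<\infty$. Consequently $\sum\|b_n\|^r<\infty$.

(2) *At the current iterate.* The choice $v=x_n$ gives $\Delta_p(x_n,x_{n+1})\le\lambda_n\|b_n\|^r$. By Assumption 2.1 (c), the numbers $\|x_{n+1}-x_n\|^s$ are summable. As $r\ge s$, so are the numbers $\|x_{n+1}-x_n\|^r$.

Each $j$ equals $[t]$ for some $t\in\{n,\dots,n+d-1\}$. Thus (3.1) yields

$$R_n\le\sum_{t=n}^{n+d-1}\Big(\|b_t\|+\frac M{1-\eta}\|x_{t+1}-x_t\|\Big),$$

and so $\sum R_n^r<\infty$. It follows that

$$\sum_{n=0}^\infty\lambda_nR_n^r<\infty, \tag{4.2}$$

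because $(\lambda_n)$ is bounded if $d>1$, and $R_n=\|b_n\|$ if $d=1$.

(3) *At a reflected iterate.* If some $x_m$ solves (1.1), then (4.1) with $\hat x=x_m$ shows that $x_n=x_m$ for $n\ge m$, and we are done. Otherwise $0<R_n\to0$, so the set

$$\mathcal M:=\{m:\ R_m\le R_n\text{ for all }n\le m\}$$

is infinite. Let $m\in\mathcal M$, $l<m$ and $v:=2x^+-x_m$. For $n<m$, the triangle inequality and (3.2) give

$$\ell_n(v)\le2\ell_n(x^+)+\ell_n(x_m)\le3\eta R_n+(1+\eta)R_m\le5R_n .$$

The function $G:=\Delta_p(\cdot,x_m)-\Delta_p(\cdot,x_l)$ is affine, so $-G(x_m)=G(v)-2G(x^+)$. We bound $G(v)$ by summing (1.2) over $l\le n<m$ and obtain

$$\Delta_p(x_m,x_l)\le5^r\sum_{n=l}^\infty\lambda_nR_n^r+2(D_l-D_m).$$

By (4.2) and the convergence of $(D_n)$, the right-hand side tends to zero as $l\to\infty$, uniformly in $m>l$. By Assumption 2.1 (c), $(x_m)_{m\in\mathcal M}$ is a Cauchy sequence.

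Its limit $\hat x$ lies in $B$ because $\Delta_p(x^+,\hat x)\le D_0<\rho$, and it solves (1.1) because $R_m\to0$. Finally, $\Delta_p(\hat x,x_n)$ is nonincreasing by (4.1) and tends to zero along $\mathcal M$. Hence $x_n\to\hat x$. □

## 5 Regularization property

Consider a sequence of data sets, indexed by $i\in\mathbb N$, whose maximal noise levels $\delta^i$ tend to zero. A superscript $i$ marks the quantities of the $i$-th run. All runs share the starting point $x_0$ and the constants of Section 3. The parameters $\alpha_n^i\in[\alpha_{\min},\alpha_{\max}]$ may depend on $i$.

**Theorem 5.1 (Regularization property).** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let $k_{\max}<\infty$ if $d>1$. Then every subsequence of the outputs $x^i_{N^i}$ has a subsequence that converges strongly to a solution of (1.1) in $B$. In particular, the sequence of outputs splits into subsequences each of which converges strongly to a solution. If $x^+$ is the only solution in $B$, then*

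$$\lim_{i\to\infty}\|x^i_{N^i}-x^+\|=0 .$$

*Proof.* The hypotheses pass to subsequences. In view of Assumption 2.1 (c), the first assertion follows once we find a solution $\hat x\in B$ with

$$\liminf_{i\to\infty}\Delta_p(\hat x,x^i_{N^i})=0. \tag{5.1}$$

Starting from $x_0$ and $I_0:=\mathbb N$, we construct points $x_n\in B$ and infinite sets $I_0\supset I_1\supset\cdots$ such that $x_n^i\to x_n$ along $I_n$.

Suppose that $x_n$ and $I_n$ are given. For every solution $\hat x\in B$ we have $\Delta_p(\hat x,x^i_{N^i})\le\Delta_p(\hat x,x_n^i)$. This follows from (3.5) if $n\le N^i$, and it is an equality if $n>N^i$. Therefore

$$\liminf_{i\to\infty}\Delta_p(\hat x,x^i_{N^i})\le\Delta_p(\hat x,x_n). \tag{5.2}$$

If $x_n$ is a solution, then (5.1) holds with $\hat x=x_n$, and we stop.

Otherwise, form $A_n$ and $b_n$ at $x_n$ with exact data. Along $I_n$ we have $A_n^i\to A_n$ and $b_n^i\to b_n$, and the integers $k_n^i$ are bounded. For $d>1$ the bound is $k_{\max}$. For $d=1$ we have $b_n\neq0$, while $k_n^i\|b_n^i\|^r\le r\alpha_{\max}\rho/(\theta^r-\gamma^r)$ by (3.5).

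Choose an infinite set $I_{n+1}\subset I_n$ along which $k_n^i$ has a constant value $k_n$ and $\alpha_n^i$ converges to some $\alpha_n$. We apply the continuity statement of Lemma 2.2 to the $k_n$ inner steps in turn, with $A=A_n^i$ and $g=b_n^i+A_n^ix_n^i$. It shows that $x_{n+1}^i$ converges along $I_{n+1}$ to a point $x_{n+1}$. This point lies in $B$, since $\Delta_p(x^+,x_{n+1})\le\Delta_p(x^+,x_0)<\rho$ by (3.5).

For each fixed $v$ we let $i\to\infty$ along $I_{n+1}$ in (1.2). This gives (1.2) for $x_n$, $x_{n+1}$ and exact data, with

$$\lambda_n=\frac{k_n}{r\alpha_n}\le\frac{k_{\max}}{r\alpha_{\min}}.$$

If $b_n\ne0$, then $\|b_n^i\|>\tau\delta^i$ for large $i\in I_{n+1}$. In that case $k_n\ge1$, and so $\lambda_n\ge1/(r\alpha_{\max})$.

If the construction never stops, Theorem 4.1 applies, because $\theta>\gamma>\eta$. It shows that $(x_n)$ converges to a solution $\hat x\in B$. Letting $n\to\infty$ in (5.2) gives (5.1).

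To obtain the splitting, repeatedly select from the unused indices a subsequence along which the outputs converge to a solution, leaving infinitely many indices unused. Add the least unused index to it each time. This partitions $\mathbb N$ into subsequences of the required kind. The last assertion is immediate from the first. □

## A The parameter conditions of Margotti and Rieder

We check that Theorem 5.1 contains [13, Theorem 5.4]. The conditions on the spaces, the operators, $x_0$, $r$ and $k_{\max}$ are among those imposed there, so only the parameter inequalities remain.

In [13, Theorem 3.4] one chooses $\overline\alpha>0$ and sets

$$\hat C_0:=\frac{3p^*M}{1-2^{1-r}}\big(\|x^+\|\vee\rho^{1/p}\big),\qquad\hat C_1:=2p^*\Big(\|x^+\|\vee\Big(\rho+\frac{2^{1-r}\hat C_0^r}{\overline\alpha}\Big)^{1/p}\Big).$$

The hats are ours. A number $C_2>0$ is taken so small that

$$C_4:=KM^{s^*}\hat C_1^{(p-1)(p^*-s^*)}C_2\quad\text{satisfies}\quad C_3:=2^{1-r}-C_4^r>0,$$

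and $\tilde\alpha$ is determined by $\hat C_0^{(r-1)(s^*-1)-1}\tilde\alpha^{1-s^*}=C_2$. The conditions on $\eta$, $\tau$ and $\mu$ amount to $\gamma<\mu C_3$ and $\mu<1$. The proof in [13] uses both $\alpha_n\ge\overline\alpha$ and $\alpha_n\ge\tilde\alpha$, that is, $\alpha_{\min}=\overline\alpha\vee\tilde\alpha$.

**Proposition A.1.** *These conditions, with $\alpha_{\min}=\overline\alpha\vee\tilde\alpha$, imply $\gamma<\theta<\mu$, as required in Assumption 3.2.*

*Proof.* Since $\gamma^r/r\le\gamma<2^{1-r}$ and $\alpha_{\min}\ge\overline\alpha$, we have $C_0\le\hat C_0$ and $C_1\le\hat C_1$. Then $\alpha_{\min}\ge\tilde\alpha$ gives $0<\kappa\le C_4<1$. By convexity, $2^{1-r}\le C_4^r+(1-C_4)^r$. Hence

$$C_3\le(1-C_4)^r\le1-\kappa\le\frac1{1+\kappa},$$

and $\gamma<\mu C_3\le\theta<\mu$. □

**Remark A.2.** The printed statement in [13] has $\alpha_{\min}=\min\{\overline\alpha,\tilde\alpha\}$. Read literally, this allows arbitrarily small $\alpha_n$, and the method need not be well defined.

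For an example, take the Euclidean plane as solution and data space, with $p=s=r=2$, $d=k_{\max}=1$, $x^+=0$ and $\rho=1/2$. On the open unit disc $D(F)=B$, let

$$F_0(t,u)=\Big(t,\ \frac u{100}+\frac{t^2}{10}\Big).$$

Assumption 3.1 holds with $\eta=1/5$. Since $p=s$, admissible $C_2$, $\tau$ and $\mu$ can be fixed independently of $\overline\alpha$. For $x_0=(1/2,0)$, the iterate $x_1$ tends to the Newton iterate $(0,5/2)$ as $\alpha_0$ and the noise tend to zero. So for a sufficiently small fixed $\alpha_0=\overline\alpha$, it leaves $D(F)$ at all small noise levels.
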